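\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[hidelinks]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\nn}{\boldsymbol n}
\newcommand{\Risk}{\mathcal R}
\newcommand{\eps}{\varepsilon}

\title{Codimension and acquisition laws for generic information fusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how slowly an identified target can be estimated in a typical family
of Gaussian fusion systems. There are $D$ scalar sources with smooth responses
to a parameter in a $d$-dimensional cube, and the responses vary with $k$ known
configuration variables. Order the counts as $n_1\ge\dots\ge n_D$, and let
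$\eps_k$ be the $(k+1)$th smallest of the numbers $(1+n_j)^{-1/q}$ with
$j\ge\min(D,2d)$ and $q$ odd. After almost every polynomial perturbation of the
family, every identified $C^2$ target in every configuration has squared risk
$O(\eps_k)$ plus an exponential discrimination term, uniformly over allocations.
When $D>d$, the order $\eps_k$ is attained on an open set of families. For equal
counts $n$ and $d<D\le2d$, the worst order is therefore $n^{-1/(2k+1)}$.
We also treat systems in which each source sees only prescribed coordinates.
For a single such system, almost every linear perturbation makes every
identified smooth target estimable at the parametric rate, and exact fibres
yield a two-sided all-allocation law for coordinate targets. In families with
such a dependence pattern, generic rates remain polynomial but can be as slow
as $n^{-2^{-k}}$.
\end{abstract}

\tableofcontents

\section{Introduction}

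Several sensors observe one unknown parameter through known response maps, and
each may be sampled a different number of times. A designer can often check
that the noiseless responses determine the target. Rasooli and Narimani
\cite{RN} showed that this check need not say much about the required sample
sizes. An identified target can have squared risk $n^{-\alpha}$ for any
$\alpha\in(0,1)$, or $(\log n)^{-2}$, although the Fisher information is
positive definite everywhere.

Their examples are specially constructed, which leaves three questions.
Should a designer expect this behavior? How severe can it be in a system that
has not been tuned to produce it? How many sources, sampled how often, protect
against it?

We answer these questions in terms of codimension. A system whose responses
depend on $k$ configuration variables, such as sensor positions, may be unable
to avoid a degeneracy that requires $k$ coincidences. A degeneracy that
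requires more disappears under a small perturbation. Our main theorem bounds
the risk that survives such a perturbation, for every dimension, number of
sources and allocation. The bound is attained whenever there are more sources
than parameters. With $d$ parameters, $D>d$ sources and equal counts $n$, the
worst surviving order is
\begin{equation}
n^{-1/p},\qquad p=2\Bigl\lfloor\frac kr\Bigr\rfloor+1,\qquad
r=\max\{1,D-2d+1\}.
\label{eq:p}
\end{equation}
For $k=0$, identification of a smooth target thus implies the parametric rate,
even when the full parameter is unidentified and the Fisher information is
singular. With $2d$ sources, one configuration variable can force the squared
rate $n^{-1/3}$, and two can force $n^{-1/5}$.

Heterogeneous sources often depend on different subsets of the parameter, and
an admissible perturbation must then preserve that pattern. For a single
generic system, identification still implies the parametric rate, whatever the
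pattern. In a family, however, a chain of sources can compound the effects of
its coincidences, and \eqref{eq:p} fails.

\section{Related work and contribution}

The closest work is \cite{RN}. It gives an all-allocation risk comparison for a
three-parameter family built on an immersed nuisance curve, together with
tangential and flat counterexamples. Our upper bounds start from arbitrary
smooth responses in any dimension. Their tangential curve turns out to be
extremal, for its codimension, among Fisher-regular plane curves. On their
family they also retain the polynomial prefactor of the Gaussian tail, which we
do not. The passage from pairwise geometry to risk is classical \cite{DL,Tsy}.
Slow rates and sharp constants are known under specified degeneracies,
including singular information, finite mixtures and profiled-jet conditions
\cite{RCBR,HK,YW}. Here the type of degeneracy is not specified.

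Whitney's theorem makes $2d+1$ generic sources an embedding \cite{Wh}.
Almost-everywhere versions, and applications to identification and signal
fusion, appear in \cite{SYC,McM,RG}. An embedding gives the parametric rate.
Our concern is the rate when aliases or rank defects cannot be removed, or are
removed only by sparsely sampled sources.

Several tools come from singularity theory. Thom and Tougeron showed that
failure of finite determination is, in various senses, of infinite codimension
\cite{Thom,Tou}. Our nondegeneracy conditions adapt Kuo's criterion \cite{Kuo},
and our estimate at distinct aliases is close to that theory.
Lemma~\ref{lem:exc}(b) is a variant of the Sard theorem for generalized
critical values \cite{KOS}. Transversality after blowing up the diagonal is
due to Ronga \cite{Ron}, our charts are Hepp's sectors \cite{Hepp}, and our
extremal maps extend plane cusps and Mond's series $B_k$ \cite{Mond}.

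The contribution is the sharp law in $d$, $D$, $k$ and the allocation, together
with the theory for prescribed dependence patterns. The proof uses no
classification of singularities and no restriction on corank.

\section{Experiment and a global codimension theorem}

Let $\Theta=[-1,1]^d$ and let $F=(G_1,\dots,G_D):\R^d\to\R^D$ be known and
$C^\infty$. Source $j$ supplies $n_j\in\mathbb N_0$ observations with law
$N(G_j(\theta),1)$, all independent. A vector source is a group of scalar
sources with equal counts. The minimax risk of a target $T:\Theta\to\R$ is
\[
\Risk(\nn)=\inf_{\widehat T}\sup_{\theta\in\Theta}
\mathbb E_\theta\{\widehat T-T(\theta)\}^2 .
\]
For a pair $(x,y)\in\Theta^2$, write
\[
\Delta f=f(x)-f(y),\qquad H_{\nn}(x,y)=\sum_jn_j(\Delta G_j)^2 .
\]
The pair is an \emph{alias} if $\Delta F=0$. A set $J$ of sources
\emph{identifies} $T$ if $\Delta T=0$ whenever $\Delta G_j=0$ for all $j\in J$.
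The target is \emph{identified} if the set of all sources identifies it.
Targets are always nonconstant. For an identified target put
\[
n_T=\max\Bigl\{\min_{j\in J}n_j:\ J\text{ identifies }T\Bigr\}.
\]
The system is \emph{Fisher-regular} if $F'(\theta)$ is injective throughout
$\Theta$. Positive constants $C,\kappa$ may depend on the system and the
target, but never on the counts.

A \emph{$k$-family} is a $C^\infty$ map
$(\lambda,\theta)\mapsto F_\lambda(\theta)$ on $\R^k\times\R^d$. The
configuration $\lambda$ is known, and each $F_\lambda$ is a \emph{member}.
Families carry the topology of locally uniform convergence of all derivatives.

Order the counts as $n_{(1)}\ge\dots\ge n_{(D)}$ and put $d_*=\min(D,2d)$, so
that $r=D-d_*+1$. Counting with multiplicity, define
\begin{equation}
\eps_k(\nn)=\text{the $(k+1)$th smallest of }\
(1+n_{(j)})^{-1/q},\qquad d_*\le j\le D,\quad q=1,3,5,\dots
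\label{eq:eps}
\end{equation}
For equal counts this is $(1+n)^{-1/p}$, with $p$ as in \eqref{eq:p}.

\begin{theorem}[all-allocation codimension law]\label{thm:main}
Let $F_\lambda$ be any $k$-family. For Lebesgue-almost every polynomial map
$P:\R^d\to\R^D$ of degree at most $4k+3$, the following holds for every
$\lambda$ and every $C^2$ target identified by $F_\lambda+P$. For all
allocations,
\begin{equation}
\Risk(\nn)\le C\bigl\{\eps_k(\nn)+e^{-\kappa n_T}\bigr\}.
\label{eq:main}
\end{equation}
If the member is Fisher-regular and all counts equal $n$, then
\begin{equation}
\Risk(\nn)\le C(1+n)^{-1/p_0},\qquad
p_0=\max\Bigl\{1,\Bigl\lfloor\frac{k+1}r\Bigr\rfloor\Bigr\}.
\label{eq:reg}
\end{equation}
The least-squares plug-in estimator satisfies both bounds.
\end{theorem}

One perturbation, which may be arbitrarily small, serves all configurations,
targets and allocations. The second term in \eqref{eq:main} is necessary up to
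the value of $\kappa$. Indeed, the sources with $n_j>n_T$ do not identify $T$,
so Lemma~\ref{lem:risk} gives $\Risk(\nn)\ge C^{-1}e^{-Cn_T}$.

\subsection{Proof mechanism}

Expand the sources at an alias. Whatever the Taylor terms of degree below $q$
may be, generic terms of degree $q$ separate nearby pairs to order $q$.
If $m\ge2d$ sources are used, failure requires $m-2d+1$ coincidences: there are
$m$ equations, and only $2d-1$ dimensions of limiting directions in which a
pair can approach the alias. On the diagonal we can use only odd degrees,
because an even polynomial does not separate $\xi$ from $-\xi$.

To reach risk $\eps$, we use at degree $q$ the sources with
$1+n_j\ge\eps^{-q}$. Failure at every odd degree then requires at least as many
coincidences as there are entries of \eqref{eq:eps} not exceeding $\eps$.
A generic $k$-family has only $k$ available.

When $D<2d$, aliases occur in continua and nearby pairs need not be separated.
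We show instead that a pair with a small response difference can be moved to
an exact alias, where the target difference vanishes. The complete argument is
in Appendices~\ref{app:tools} and~\ref{app:main}.

\section{Stable families that attain the law}

\begin{theorem}[sharpness]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] Let $D>d$ and $T(\theta)=\theta_d$. There is a nonempty open set of
$k$-families, each containing finitely many members that are injective on
$\Theta$ and have the following property. For every allocation with
$n_1\ge\dots\ge n_D$, one of these members satisfies
$\Risk(\nn)\ge\kappa\eps_k(\nn)$.
\item[(b)] Let $D\ge2d$. There is a nonempty open set of $k$-families, each
containing a Fisher-regular member with a smooth identified target whose
equal-count risk is at least $\kappa(1+n)^{-1/p_0}$.
\end{enumerate}
\end{theorem}

Since these sets are open, no small perturbation removes the slow members.
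For $d=1$, the members in (a) are modelled on
\[
F(y)=(y^2,\ y^{2m_2+1},\dots,y^{2m_D+1}),\qquad m_2+\dots+m_D\le k.
\]
Each coincidence deletes one odd Taylor coefficient of one source. For $d=1$,
$D=2$ and $k\ge1$, the model in (b) is, up to affine changes, the curve
$(b^2-1,\ b(b^2-1)^{k+1})$ of \cite[Theorem~4]{RN}.

\section{Exact fibres in a generic architecture}

An \emph{architecture} is a list of nonempty sets $S_j\subset\{1,\dots,d\}$,
where $G_j$ depends only on $\theta_{S_j}$. This covers shared and private
nuisance parameters.

For the target $\theta_1$, call $(x,y,V)$ an \emph{ambiguity}, where
$(x,y)\in\Theta^2$ and $V$ is a set of sources, in either of two cases.
In the first, $x_1\ne y_1$ and $V=\varnothing$. In the second, there are pairs
$(x^\delta,y^\delta)\in\Theta^2$, defined for all small $\delta>0$ and
converging to $(x,y)$, such that
\begin{itemize}
\item $|x_1^\delta-y_1^\delta|\asymp\delta$;
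\item $|x_i^\delta-y_i^\delta|=O(\delta)$ whenever $i\in S_j$ and $j\in V$;
\item every source outside $V$ that agrees at $(x,y)$ also agrees at each
$(x^\delta,y^\delta)$.
\end{itemize}
This definition uses only the architecture and the exact fibres. The profile of
an ambiguity $\mathfrak a=(x,y,V)$ is
\[
\Psi_{\mathfrak a}(\nn)=\frac{\exp\{-H_{\nn}(x,y)/8\}}{1+\sum_{j\in V}n_j}.
\]

\begin{theorem}[generic exact-fibre law]\label{thm:arch}
Fix an architecture and smooth responses $G_j$ that respect it. For almost
every $(\beta_j)\in\prod_j\R^{S_j}$, the system with responses
$G_j+\beta_j\cdot\theta_{S_j}$ has both properties below.
\begin{enumerate}
\item[(a)] If $J$ identifies a $C^{2d}$ target $T$, then
$|\Delta T|\le C\sum_{j\in J}|\Delta G_j|$ on $\Theta^2$. Consequently
$\Risk(\nn)\le C/(1+n_T)$.
\item[(b)] Let $T(\theta)=\theta_1$, identified or not. For each
$\eta\in(0,1)$ there are a finite set $\mathcal A$ of ambiguities and a
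constant $C$ such that, for all allocations,
\[
C^{-1}\max_{\mathfrak a\in\mathcal A}\Psi_{\mathfrak a}((1+\eta)\nn)
\le\Risk(\nn)\le
C\max_{\mathfrak a\in\mathcal A}\Psi_{\mathfrak a}((1-\eta)\nn).
\]
\end{enumerate}
\end{theorem}

No fractional power of a count appears in (b). Against a given ambiguity, a
source reduces variance, discriminates exponentially, or has no effect.

\section{An exponential boundary for chained sources}

\begin{theorem}[families within an architecture]\label{thm:chain}
Let all counts equal $n$.
\begin{enumerate}
\item[(a)] Fix an architecture and a $k$-family respecting it, and put
$q_*=4d+2k+1$. After almost every polynomial perturbation of degree at most
$2q_*+1$ that respects the architecture, every identified Lipschitz target in
every member satisfies $\Risk\le C(1+n)^{-\alpha}$, where $\alpha=(2q_*)^{-D}$.
\item[(b)] For each $k\ge1$ there is an architecture with $d=k$, $D=2k$ and all
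$|S_j|\le2$ that has the following property. In a nonempty relatively open set
of $k$-families respecting it, every family has a Fisher-regular member and a
smooth identified target with $\Risk\ge\kappa(1+n)^{-2^{-k}}$.
\end{enumerate}
\end{theorem}

By (a), the logarithmic rate of \cite{RN} is absent from generic families with
any finite number of configuration variables, in every architecture. By (b),
the exponent $1/(k+1)$ given by \eqref{eq:reg} can fall to $2^{-k}$ when the
architecture is held fixed.

\section{Acquisition under explicit source costs}

Fix costs $c_j>0$ and impose $\sum_jc_jn_j\le B$.

\begin{corollary}[budgets and redundancy]\label{cor:cost}
For almost every perturbation in Theorem~\ref{thm:main}, the upper bounds below
hold for every member and every identified $C^2$ target.
\begin{enumerate}
\item[(a)] Equal counts give risk $O(B^{-1/p})$. If $D>d$, each family
constructed for Theorem~\ref{thm:sharp}(a) has a member for which no feasible
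allocation improves this order for $\theta_d$.
\item[(b)] If $D\ge2d+k+1$, every target is identified. Sampling any $2d+k$
sources $n$ times and any one further source $\lceil C\log n\rceil$ times gives
risk $O(1/n)$. The number $2d+k$ cannot be lowered: if
$n\ge n_1\ge\dots\ge n_D$ and $n_{2d+k}=o(n)$, the largest risk among the
members in Theorem~\ref{thm:sharp}(a) is not $O(1/n)$.
\end{enumerate}
\end{corollary}

\section{Scope and implications for fusion design}

Formula \eqref{eq:eps} can be read as a counting rule. Set aside the $d_*-1$
most heavily sampled sources. Give each remaining source one credit for every
odd $q$ with $1+n_j\ge\eps^{-q}$. Then $k+1$ credits make the polynomial term at
most $\eps$. A new source earns its first credit with about $\eps^{-1}$
observations, whereas a second credit from an existing source takes about
$\eps^{-3}$.

Genericity is a real assumption, since an exact physical symmetry can place a
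system in the exceptional set. The constants are not uniform in $\lambda$ or
in the perturbation. We do not claim sharpness when $D\le d$, and the two parts
of Theorem~\ref{thm:chain} leave the exact exponent for families within an
architecture undetermined.

\section{Conclusion}

For a generic single system, exact identification of a smooth target gives the
parametric rate in every architecture. Slow rates require coincidences. When
perturbations are unrestricted and $D>d$, formula \eqref{eq:eps} is the sharp
worst-case polynomial cost of $k$ coincidences, for every allocation.

\clearpage
\appendix
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\section*{Appendices: complete proofs}
\addcontentsline{toc}{section}{Appendices: complete proofs}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Result & Proof\\
\midrule
Theorem~\ref{thm:main} & \ref{app:risk}--\ref{app:main}\\
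Theorem~\ref{thm:sharp} and Corollary~\ref{cor:cost} & \ref{app:sharp}\\
Theorem~\ref{thm:arch} & \ref{app:arch}\\
Theorem~\ref{thm:chain} & \ref{app:chain}\\
\bottomrule
\end{tabular}
\end{center}

\section{From pairs to risk}\label{app:risk}

\begin{lemma}\label{lem:risk}
Let $\Phi$ be the standard normal distribution function. For continuous $T$
and $0<\eta<1$,
\[
\tfrac14\sup_{\Theta^2}(\Delta T)^2\Phi\bigl(-\tfrac12\sqrt{H_{\nn}}\bigr)
\le\Risk(\nn)\le
\eta^{-D/2}\sup_{\Theta^2}(\Delta T)^2e^{-(1-\eta)H_{\nn}/8}.
\]
The least-squares plug-in estimator satisfies the upper bound.
\end{lemma}

\begin{proof}
The lower bound is the two-point reduction \cite[Chapter~2]{Tsy}. The optimal
testing error for a pair is $\Phi(-\sqrt{H_{\nn}}/2)$, and choosing the wrong
nearest target value entails loss at least $(\Delta T)^2/4$.

For the upper bound, let $W$ be the supremum on the right. Let $Z$ be the
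standardized noise in the sample means, a standard normal vector of dimension
at most $D$. A measurable least-squares fit satisfies
$H_{\nn}(\widehat\theta,\theta)\le4|Z|^2$. Its squared target error is therefore
at most $We^{(1-\eta)|Z|^2/2}$, whose mean is at most $\eta^{-D/2}W$.
\end{proof}

We also use the following bound, valid for $m\ge0$ and bounded $\varrho\ge0$:
\begin{equation}
\varrho^2e^{-\kappa m\varrho^{2q}}\le C(1+m)^{-1/q}.
\label{eq:elem}
\end{equation}
In particular, if $|\Delta T|\le C|\Delta G_J|^{1/q}$ on $\Theta^2$, where
$G_J=(G_j)_{j\in J}$, then
\begin{equation}
\Risk(\nn)\le C\bigl(1+\min_{j\in J}n_j\bigr)^{-1/q}.
\label{eq:holder}
\end{equation}

\section{Exceptional coefficients and nearby zeros}\label{app:tools}

We use standard facts about semialgebraic sets \cite{BCR,vdD}. They are closed
under first-order definitions, admit semialgebraic choice, and are finite
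unions of smooth manifolds. The dimension of a family is at most that of its
base plus that of its largest fibre. The frontier $\overline X\setminus X$ of a
nonempty set $X$ has smaller dimension than $X$.

We also use Puiseux's theorem with parameters \cite{Paw}. If $\phi$ is bounded
and semialgebraic on $U\times(0,1)$, with $U$ an open ball, then for some
$\beta_0\in U$ and integer $m\ge1$ the function $\phi(\beta,\tau^m)$ extends
analytically near $(\beta_0,0)$. Unless this extension is zero, factor out its
lowest power of $\tau$ and move $\beta_0$ so that the leading coefficient does
not vanish. In either case,
\begin{equation}
|\nabla_\beta\phi|\le C|\phi|
\quad\text{on }U'\times(0,\tau_0)
\label{eq:puiseux}
\end{equation}
for some ball $U'\subset U$ and $\tau_0>0$. Successive shrinking gives this for
finitely many functions at once.

\begin{lemma}\label{lem:exc}
For $1\le j\le m$, let $f_j$ be a polynomial on $\R^N$ and let $h_j$ be a vector
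of polynomials with $h_j(0)=0$. For coefficient vectors
$\beta=(\beta_1,\dots,\beta_m)$ put $f_j^\beta=f_j+\beta_j\cdot h_j$. Consider
sequences $z\to0$ along which every $h_j(z)$ is nonzero.
\begin{enumerate}
\item[(a)] The set of $\beta$ for which some such sequence satisfies
$f_j^\beta(z)/|h_j(z)|\to0$ for all $j$ is semialgebraic, of codimension at
least $m-N+1$.
\item[(b)] The set of $\beta$ for which some sequence as in (a) also admits
unit vectors $\ell\in\R^m$ with
\[
\sum_j\ell_j\frac{z_i\,\partial_if_j^\beta(z)}{|h_j(z)|}\longrightarrow0
\qquad(1\le i\le N)
\]
is semialgebraic, of codimension at least one.
\end{enumerate}
\end{lemma}

\begin{proof}
Both sets have first-order definitions.

(a) The graph of $z\mapsto(f_j/|h_j|,\,h_j/|h_j|)_j$ has dimension at most $N$.
Its limit points over $z=0$ lie in its frontier, so they form a set of
dimension at most $N-1$. For $\beta$ as in (a), a subsequence produces such a
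limit point $(\gamma_j,v_j)_j$ with $|v_j|=1$ and
$\gamma_j+\beta_j\cdot v_j=0$. For a fixed limit point these are $m$
independent affine conditions on $\beta$. This proves (a).

(b) Suppose the set contains a ball $U$. Choose semialgebraic functions
$z(\beta,\tau)$ and $\ell(\beta,\tau)$ on $U\times(0,1)$ for which $|z|$ and all
the quantities in (a) and (b) are at most $\tau$ in absolute value. Arrange
\eqref{eq:puiseux} for each $z_i$ and each
$\phi_j(\beta,\tau)=f_j^\beta(z(\beta,\tau))$. At a fixed $(\beta,\tau)$,
differentiate in the unit direction $\dot\beta_j=\ell_jh_j/|h_j|$. Then
\[
\dot\phi_j=\ell_j|h_j|+\sum_i\partial_if_j^\beta\,\dot z_i,
\]
and hence
\[
1=\sum_j\frac{\ell_j\dot\phi_j}{|h_j|}
-\sum_i\dot z_i\sum_j\frac{\ell_j\,\partial_if_j^\beta}{|h_j|}.
\]
Since $|\dot\phi_j|\le C|\phi_j|$ and $|\dot z_i|\le C|z_i|$, the right side is
$O(\tau)$. This is impossible for small $\tau$.
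\end{proof}

\begin{lemma}\label{lem:zero}
Let $\phi$ be a vector-valued $C^1$ map on a ball $|s|\le s_0$, with
$s_0\le1$. Suppose that $|\phi(s)|+|\phi'(s)^{\mathsf T}\ell|\ge\kappa$ for all
$s$ and all unit $\ell$. If $|\phi(0)|<\kappa s_0/4$, then $\phi$ has a zero
with $|s|\le4|\phi(0)|/\kappa$.
\end{lemma}

\begin{proof}
Minimize $|\phi(s)|+\kappa|s|/4$ on the ball. A minimizer has
$|s|\le4|\phi(0)|/\kappa<s_0$ and $|\phi(s)|<\kappa/4$. If $\phi(s)\ne0$, the
gradient of $|\phi|$ there has norm greater than $3\kappa/4$, which contradicts
minimality.
\end{proof}

\begin{lemma}\label{lem:avoid}
Let $(a,b)$ range over an $e$-dimensional manifold of pairs that either avoids
the diagonal or lies in it. Record the $q$-jets of a map at $a$ and $b$, using
one jet on the diagonal. Let $\Sigma$ be a semialgebraic set of these jets with
codimension greater than $k+e$. Fix a degree bound of at least $2q+1$, or at
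least $q$ in the diagonal case. Then, for almost every polynomial $P$ within
this bound, no member $F_\lambda+P$ of a given $k$-family has its jets in
$\Sigma$ at any of the pairs.
\end{lemma}

\begin{proof}
Such polynomials interpolate arbitrary jets. For $a\ne b$, use
$(1-L)^{q+1}P_1+L^{q+1}P_2$, where $L$ is affine, $L(a)=0$, $L(b)=1$, and
$P_1,P_2$ have degree at most $q$. The jet map is therefore a submersion in
$(\lambda,a,b,P)$. The preimage of $\Sigma$ is a finite union of manifolds of
dimension less than that of the space of polynomials. Its projection to that
space has measure zero.
\end{proof}

\section{Proof of the codimension law}\label{app:main}

\subsection{Local coordinates and weights}\label{sec:local}

Fix $(a,b)\in\Theta^2$. If $a_i\ne b_i$, use the coordinates $x_i-a_i$ and
$y_i-b_i$. If $a_i=b_i$, first reflect the $i$th axis when $a_i=1$, and then use
\[
u_i=\min(x_i,y_i)-a_i,\qquad t_i=|x_i-y_i|.
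\]
Call the resulting vector $z\in\R^{2d}$. On each of the finitely many sectors
determined by the signs of $x_i-y_i$, these coordinates are linear, and we
extend them linearly. Write $e^sz=(e^{s_i}z_i)_i$. If a small $z$ in its sector
represents a pair in $\Theta^2$, so does $e^sz$ for $|s|\le1$. The same holds
after setting any coordinates to zero.

Put
\[
\varrho=\begin{cases}|z|,&a\ne b,\\ |x-y|,&a=b,\end{cases}
\qquad w_q=\varrho\,|z|^{q-1}\ge\varrho^q .
\]
The degree-$q$ Taylor coefficients $\beta_j$ of $G_j$ contribute
$\beta_j\cdot h_q(z)$ to $\Delta G_j$. With $\xi=x-a$ and $\zeta=y-b$,
\[
h_q=(\xi^\alpha,-\zeta^\alpha)_{|\alpha|=q}\quad(a\ne b),\qquad
h_q=(\xi^\alpha-\zeta^\alpha)_{|\alpha|=q}\quad(a=b).
\]
We claim that
\begin{equation}
|h_q|\asymp w_q\qquad\text{if $a\ne b$ or $q$ is odd.}
\label{eq:weight}
\end{equation}
The case $a\ne b$ is immediate. On the diagonal, the upper bound is the mean
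value theorem. For the lower bound suppose $|\xi|\ge|\zeta|$ and $\xi\ne\zeta$.
Choose a unit vector $v$ within angle $\pi/4$ of both lines $\R\xi$ and
$\R(\xi-\zeta)$. For odd $q$, the form $(A^q-B^q)/(A-B)$ is positive away from
the origin. Hence
\[
C|h_q|\ge|(v\cdot\xi)^q-(v\cdot\zeta)^q|\ge\kappa|\xi-\zeta||\xi|^{q-1},
\]
which proves \eqref{eq:weight}.

If a smooth function $R$ has zero $q$-jets at $a$ and $b$, then
\begin{equation}
|\Delta R|+\sum_i|z_i\partial_i\Delta R|=O(|z|w_q).
\label{eq:rem}
\end{equation}
Off the diagonal this is Taylor's theorem. On it, use the mean value theorem,
the identity $\partial_{u_i}\Delta R=\Delta(\partial_iR)$, and
$|t_i|\le\varrho$.

Consider the following conditions. Each is required for some $\kappa>0$, in the
coordinates of every sector, for all small $z\in\R^{2d}$ and all unit
$\ell\in\R^D$:
\begin{align*}
(\mathrm A_{q,J})&\qquad|\Delta G_J|\ge\kappa w_q,\\
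(\mathrm B_q)&\qquad|\Delta F|
+\bigl|(z_i\,\ell\cdot\partial_i\Delta F)_i\bigr|\ge\kappa w_q.
\end{align*}
By \eqref{eq:rem}, they are semialgebraic conditions on $q$-jets. Fix all
coefficients of degree below $q$, with $q$ odd if $a=b$. By \eqref{eq:weight}
and Lemma~\ref{lem:exc}, among the degree-$q$ coefficients,
\begin{equation}
\begin{split}
&(\mathrm A_{q,J})\text{ fails in codimension at least }|J|-2d+1,\\
&(\mathrm B_q)\text{ fails in codimension at least }1.
\end{split}
\label{eq:count}
\end{equation}
These bounds hold for every choice of lower-order coefficients. They therefore
add across different degrees.

We apply Lemma~\ref{lem:avoid} separately to each open face of $\Theta^2$ and
each pattern of equalities $a_i=b_i$. There are finitely many such pieces.
Below, $F$ denotes an arbitrary member of the perturbed family.

\subsection{At least \texorpdfstring{$2d$}{2d} sources}

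Call a sequence of source sets $J_1\supset J_3\supset\cdots$, indexed by odd
integers not exceeding $2k+1$, \emph{admissible} if
\[
|J_q|\ge2d\ \text{ for each listed }q,\qquad\sum_q(|J_q|-2d+1)\ge k+1.
\]
There are finitely many admissible sequences. We claim that, for almost every
$P$, every member and every admissible sequence have the following property.
At each pair $(a,b)$ where the sources in $J_1$ agree, some
$(\mathrm A_{q,J_q})$ holds.

For $a\ne b$, agreement imposes $|J_1|\ge2d$ conditions on the values. By
\eqref{eq:count}, agreement together with failure at all listed degrees has
codimension at least $2d+k+1$. For $a=b$, condition $(\mathrm A_{1,J_1})$ fails
exactly when $G_{J_1}'(a)$ has a kernel. That has codimension
$|J_1|-d+1=d+(|J_1|-2d+1)$, so the total codimension is at least $d+k+1$.
Lemma~\ref{lem:avoid} proves the claim in both cases.

Given an allocation, put $\eps=\eps_k(\nn)$ and
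$J_q=\{j:1+n_j\ge\eps^{-q}\}$. For each odd $q$, exactly $(|J_q|-2d+1)_+$
entries of \eqref{eq:eps} are at most $\eps$. The entries are nondecreasing in
$q$, so at least $k+1$ such entries have $q\le2k+1$. The sets with $q\le2k+1$
and $|J_q|\ge2d$ thus form an admissible sequence.

We bound $(\Delta T)^2e^{-H_{\nn}/16}$ on a small neighborhood of each pair
$(a,b)$.
\begin{itemize}
\item If $T(a)\ne T(b)$, every identifying set contains a source that disagrees
at $(a,b)$. The bound is $Ce^{-\kappa n_T}$.
\item If some $j\in J_1$ disagrees at $(a,b)$, the bound is
$Ce^{-\kappa n_j}\le C/(1+n_j)\le C\eps$.
\item Otherwise $|\Delta T|\le C\varrho$, and some $(\mathrm A_{q,J_q})$ gives
$H_{\nn}\ge\kappa(\eps^{-q}-1)\varrho^{2q}$. By \eqref{eq:elem}, the bound is
$C\eps$.
\end{itemize}
The neighborhoods and constants depend on the allocation only through the
admissible sequence. Compactness and Lemma~\ref{lem:risk} prove
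\eqref{eq:main}.

For \eqref{eq:reg}, use all $D$ sources at the degrees $1,2,\dots,p_0$ when
$a\ne b$. An alias at which all these conditions fail has codimension at least
\[
D+p_0r=2d-1+(p_0+1)r>2d+k.
\]
Thus $|\Delta T|\le C|z|\le C|\Delta F|^{1/p_0}$ near every off-diagonal alias.
Fisher regularity gives $|\Delta T|\le C|\Delta F|$ near the diagonal.
Compactness and \eqref{eq:holder} finish this case.

\subsection{Fewer than \texorpdfstring{$2d$}{2d} sources}

Now $r=1$, $p_0=k+1$ and $\eps_k=(1+n_{(D)})^{-1/(2k+1)}$. Say that an alias
has \emph{order} $q$ if $|\Delta T|\le C|\Delta F|^{1/q}$ near it, for each
identified $C^2$ target. Order $q$ implies every larger order.

First, $(\mathrm B_q)$ at an alias implies order $q$. We may assume
$\varrho>0$. Both $\Delta T$ and all $z_i\partial_i\Delta T$ are $O(\varrho)$.
Apply Lemma~\ref{lem:zero} to $\phi(s)=\Delta F(e^sz)/w_q(z)$. Either
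$|\Delta F|\ge\kappa w_q$, or there is an alias $e^sz$ with
$|s|\le C|\Delta F|/w_q$. Since $\Delta T$ vanishes at that alias, in both cases
\[
|\Delta T|\le C\varrho\min\{1,|\Delta F|/w_q\}
\le C\varrho\,(|\Delta F|/\varrho^q)^{1/q}=C|\Delta F|^{1/q}.
\]

\emph{Aliases with $a\ne b$.} Let $e$ be the dimension of the open face of
$\Theta^2$ containing $(a,b)$. Suppose the derivative of $\Delta F$ along that
face is onto. Lemma~\ref{lem:zero}, applied to translations parallel to the
face, then places an alias within $C|\Delta F|$ of every nearby pair. This
gives order one.

The conditions that $\Delta F=0$ and that this derivative is not onto have
codimension $D+(e-D+1)_+\ge e+1$. Failure of
$(\mathrm B_2),\dots,(\mathrm B_{k+1})$ adds $k$. By Lemma~\ref{lem:avoid},
for almost every $P$ every off-diagonal alias has order $k+1$.

\emph{Aliases with $a=b$.} Let $I=\{i:|a_i|<1\}$ and $e=|I|$. Call the $2$-jet
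degenerate if there are unit vectors $v\in\R^d$ and $\ell\in\R^D$ with
\begin{equation}
F'(a)v=0,\qquad v_i\,\ell\cdot\partial_iF(a)=0\ \ (1\le i\le d),\qquad
\ell\cdot(\partial_iF)'(a)v=0\ \ (i\in I).
\label{eq:deg}
\end{equation}
Fix the support of $v$, of size $m$. For given $(v,\ell)$, these equations
impose $D+(m-1)+e$ independent linear conditions on the jet. The pair
$(v,\ell)$ has $m+D-2$ parameters. Degenerate jets therefore have codimension
at least $e+1$.

Suppose the jet is nondegenerate, and put $v=(x-y)/\varrho$. Up to $O(|z|)$, the
three expressions in \eqref{eq:deg} equal
\[
\frac{\Delta F}{\varrho},\qquad
\frac{t_i\,\ell\cdot\partial_{t_i}\Delta F}{\varrho},\qquad
\frac{\ell\cdot\partial_{u_i}\Delta F}{\varrho}.
\]
By compactness, their joint norm is bounded below for small $z$. Apply
Lemma~\ref{lem:zero}, on a small fixed ball, to
\[
\phi(s',s'')=\Delta F(u+s',e^{s''}t)/\varrho,\qquad s'\in\R^I,\quad s''\in\R^d .
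\]
These motions stay in $\Theta^2$, and the derivatives of $\Delta T$ along them
are $O(\varrho)$. As before,
$|\Delta T|\le C\varrho\min\{1,|\Delta F|/\varrho\}$. The alias has order one.

Failure of $(\mathrm B_3),(\mathrm B_5),\dots,(\mathrm B_{2k+1})$ adds $k$ to the
codimension of the degenerate jets. By Lemma~\ref{lem:avoid}, every diagonal
alias has order $2k+1$ for almost every $P$. In a Fisher-regular member,
\eqref{eq:deg} has no solution, so diagonal aliases have order one. Compactness
and \eqref{eq:holder} now give \eqref{eq:main} and \eqref{eq:reg}.

All two-point jets used above have order at most $2k+1$, and all one-point
jets have order at most $\max(2,2k+1)$. Degree $4k+3$ therefore suffices. This
proves Theorem~\ref{thm:main}.\qed

\section{Extremal families and their costs}\label{app:sharp}

\subsection{A stable reduction to one variable}

Write $\theta=(x',x'',y)\in\R^{d_*-d-1}\times\R^{2d-d_*}\times\R$ and
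$x=(x',x'')$. The block $x''$ is absent when $D\ge2d$. When it is present,
$r=1$. Let $e_1$ be the first basis vector of $\R^r$. For a polynomial curve
$b_\lambda:\R\to\R^r$, consider
\[
F^0_\lambda(\theta)=\Bigl(x,\ y^2,\ yx',\
y\{|x''|^2e_1+b_\lambda(y^2)\}\Bigr).
\]
The last block consists of the sources $d_*,\dots,D$. Let $F_\lambda$ be any
sufficiently close family. Closeness below refers to finitely many derivatives
on fixed large boxes, with $\lambda\in[-1,1]^k$.

The map $\theta\mapsto(G_1,\dots,G_{d-1},y)$ is close to the identity. Using it
as a coordinate system, we may assume that the first block equals $x$. The
domain then lies between $[-\frac34,\frac34]^d$ and $[-2,2]^d$, and $y$ is
unchanged. An alias of distinct points has the form $(x,u\pm t)$ with $t\ne0$.
For each remaining source put
\[
[G](x,u,t)=\frac{G(x,u+t)-G(x,u-t)}{2t}
=\frac12\int_{-1}^1\partial_yG(x,u+st)\,ds .
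\]
This function is smooth, even in $t$, and depends continuously on $G$.

For the second and third blocks of $F^0$, the divided differences are
$(2u,x')$. For $F$, their vanishing therefore determines $(u,x')$ uniquely as a
smooth function of $(x'',t,\lambda)$, close to zero. Substitution in the last
block gives a function $B_\lambda(x'',t)$ close to
$|x''|^2e_1+b_\lambda(t^2)$. If $x''$ is present, $B_\lambda$ is scalar with
positive-definite Hessian in $x''$, and we substitute its unique minimizer.

We obtain a smooth curve $\gamma_\lambda(t)\in\R^r$ close to $b_\lambda(t^2)$.
It is even in $t$, by uniqueness at each step. We also obtain smooth curves
$\theta^\pm(t)$, lying in $\Theta$ for $|t|\le2/3$, whose last coordinates
differ by $2t$. They satisfy
\begin{equation}
F_\lambda(\theta^+(t))-F_\lambda(\theta^-(t))
=(0,\dots,0,\,2t\gamma_\lambda(t)).
\label{eq:curve}
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

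Fix nonnegative integers $m_j$, $d_*\le j\le D$, with $\sum_jm_j\le k$. Take
\[
b_{\lambda,j}(\sigma)=\sigma^{m_j}+\sum_{l<m_j}\lambda_{jl}\sigma^l,
\]
and set unused configuration variables to zero. The map from $\lambda$ to the
coefficients $\gamma_{\lambda,j}^{(2l)}(0)/(2l)!$, $l<m_j$, is close to the
identity, so it has a zero. At this configuration, evenness and Taylor's theorem
give
\[
\tfrac12t^{2m_j}\le\gamma_{\lambda,j}(t)\le2t^{2m_j},
\]
because the derivative of order $2m_j$ is uniformly close to $(2m_j)!$.
Hence $B_\lambda$ has no zero with $t\ne0$, and the member is injective on
$\Theta$.

Apply Lemma~\ref{lem:risk} to the pair in \eqref{eq:curve} with
$t^2=\frac14\min_j(1+n_j)^{-1/(2m_j+1)}$. Its information $H_{\nn}$ is bounded.
For every allocation,
\begin{equation}
\Risk(\nn)\ge\kappa\min_{d_*\le j\le D}(1+n_j)^{-1/(2m_j+1)}.
\label{eq:lower}
\end{equation}

There are finitely many vectors $(m_j)$, and only one when $k=0$. For $k\ge1$,
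translate their model families to disjoint cubes in $\R^k$ and join them with
smooth cutoffs in $\lambda$. Every nearby family then contains a member
satisfying \eqref{eq:lower} for each $(m_j)$.

Given an ordered allocation, let $m_j$ count the odd $q$ with
$(1+n_j)^{-1/q}<\eps_k(\nn)$. Then $\sum_jm_j\le k$, and the minimum in
\eqref{eq:lower} is at least $\eps_k(\nn)$.\qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

If $p_0=1$, use the preceding construction with all $m_j=0$, which is
Fisher-regular. Otherwise put $q=p_0$ and
\[
b_\lambda(\sigma)=(\sigma-\tfrac14)^qe_1
+\sum_{l<q}\lambda_l(\sigma-\tfrac14)^l,
\qquad\lambda_l\in\R^r,\quad\lambda_{q-1}\perp e_1 .
\]
This uses $qr-1\le k$ variables. Consider the $qr$ equations
$\gamma_\lambda^{(l)}(t_0)=0$, $0\le l<q$, in the unknowns $(\lambda,t_0)$.
For $F^0$ they hold at $(0,\frac12)$. The Jacobian there is block triangular and
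invertible, with $t_0$ supplying the direction $e_1$ in the last block. Every
nearby family therefore has a nearby solution.

The first component of $\gamma_\lambda$ has nonzero $q$th derivative near
$\pm\frac12$, and it is nonzero away from these points. Thus the only zeros of
$\gamma_\lambda$ are $\pm t_0$. Since $x''$ is absent, the only nontrivial fibre
is $\{\theta^+(t_0),\theta^-(t_0)\}$. The map $F_0^0$ is an immersion because
$b_0(0)\ne0$, so the member is Fisher-regular.

At least one of the curves $\theta^\pm(t)$ has nonzero velocity at $t_0$. Choose
a smooth $T$, supported near that point, which vanishes there and has nonzero
derivative along the curve. This target is identified. Along \eqref{eq:curve},
$|\Delta T|\asymp|t-t_0|$ and $|\Delta F|=O(|t-t_0|^q)$. Lemma~\ref{lem:risk}
with $|t-t_0|\asymp(1+n)^{-1/(2q)}$ completes the proof.\qed

\subsection{Proof of Corollary~\ref{cor:cost}}

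The upper bound in (a) is \eqref{eq:main} with equal counts of order $B$. The
lower bound is \eqref{eq:lower} with every $m_j=\lfloor k/r\rfloor$ and
$n_j\le B/c_j$.

For (b), agreement of $2d+k+1$ sources at distinct points has codimension
greater than $2d+k$. By Lemma~\ref{lem:avoid}, any such collection is jointly
injective in every member. The stated allocation thus has
$n_T\ge\min(n,C\log n)$, and it has $\eps_k\le(1+n)^{-1}$. Now apply
\eqref{eq:main}. For the converse, $n$ times an entry of \eqref{eq:eps} tends to
infinity unless $q=1$ and $2d\le j<2d+k$. There are only $k$ such entries, so
$n\eps_k\to\infty$.\qed

\section{Generic architectures}\label{app:arch}

\subsection{Square-free normal form}

Fix signs $\sigma_i\in\{\pm1\}$ and a permutation $\pi$ of $\{1,\dots,d\}$.
For $(\tau,v)$ in the box $Q=[0,1]^d\times[-1,1]^d$, put
\[
t_{\pi(l)}=\tau_1\cdots\tau_l,\qquad
x_i=(1-t_i)v_i+\sigma_it_i,\qquad y_i=(1-t_i)v_i-\sigma_it_i .
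\]
These finitely many polynomial charts cover $\Theta^2$. Let
$l_j=\min\{l:\pi(l)\in S_j\}$. Then
\[
\Delta G_j=\sum_{i\in S_j}2\sigma_it_i\int_0^1\partial_iG_j(y+s(x-y))\,ds
=\tau_1\cdots\tau_{l_j}\,g_j
\]
with $g_j$ smooth. After the linear perturbation, $\beta_{j,\pi(l_j)}$ enters
$g_j$ with coefficient $\pm2$ and enters no other $g_{j'}$. Parametric
transversality therefore gives the following for almost every $\beta$. In every
chart, zero is a regular value of every subcollection of the $g_j$ on every
open face of $Q$. Fix such a $\beta$.

At a point $z^0\in Q$, take the distances to the facets through $z^0$ and those
$g_j$ that vanish at $z^0$. Their differentials are independent. Complete them
to coordinates $\zeta_1,\dots,\zeta_{2d}$ centered at $z^0$. A neighborhood in
$Q$ is a product of intervals $[0,\rho]$ or $[-\rho,\rho]$. On it,
\begin{equation}
|\Delta G_j|\asymp|\zeta^{A_j}|,\qquad\zeta^A=\prod_{i\in A}\zeta_i .
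\label{eq:mono}
\end{equation}
Here $A_j$ indexes those of $\tau_1,\dots,\tau_{l_j},g_j$ that vanish at $z^0$.

\subsection{Proof of Theorem~\ref{thm:arch}(a)}

Let $f=\Delta T$ in these coordinates. Let $\zeta_B$ denote $\zeta$ with all
coordinates outside $B$ set to zero. Inclusion--exclusion gives
\[
f(\zeta)=\sum_Af_A(\zeta),\qquad
f_A(\zeta)=\sum_{B\subset A}(-1)^{|A\setminus B|}f(\zeta_B).
\]
Each $f_A$ is an iterated integral of the mixed derivative $\partial^Af$, so
$|f_A|\le C|\zeta^A|$.

If $A\supset A_j$ for some $j\in J$, then $|f_A|\le C|\Delta G_j|$ by
\eqref{eq:mono}. Otherwise every source in $J$ agrees at every $\zeta_B$ with
$B\subset A$. Identification then gives $f_A=0$. Summation and compactness prove
the inequality, and \eqref{eq:holder} gives the risk bound.\qed

\subsection{Proof of Theorem~\ref{thm:arch}(b)}

Every ambiguity gives a lower bound. For the first kind, apply
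Lemma~\ref{lem:risk} to $(x,y)$. For the second, take
$\delta=\delta_0(1+\sum_{j\in V}n_j)^{-1/2}$ with $\delta_0$ small. Then
\[
H_{\nn}(x^\delta,y^\delta)\le(1+\eta/2)H_{\nn}(x,y)+C.
\]
For each $\eta'>0$ we have $\Phi(-s)\ge\kappa e^{-(1+\eta')s^2/2}$ for $s\ge0$.
In both cases it follows that
$\Risk(\nn)\ge\kappa\Psi_{\mathfrak a}((1+\eta)\nn)$.

For the upper bound, work in a neighborhood where \eqref{eq:mono} holds. There
$|\Delta T|=2t_1\asymp|\zeta^{A_0}|$, where $A_0$ indexes the $\tau_l$ with
$l\le\pi^{-1}(1)$ that vanish at $z^0$. Put
\[
U=\{j:A_j=\varnothing\},\qquad V=\{j:\varnothing\ne A_j\subset A_0\}.
\]
Shrink $\rho$ so that, for $j\in U$, the minimum of $(\Delta G_j)^2$ on the
neighborhood is at least $1-\eta/2$ times its maximum.

If $A_0=\varnothing$, the image $(x,y)$ of $z^0$ gives an ambiguity
$\mathfrak a=(x,y,V)$ of the first kind. Otherwise let $\tau_{l_*}$ be the first
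$\tau_l$ that vanishes at $z^0$. It belongs to $A_0$. It also belongs to $A_j$
for each $j\in V$, since that set is a nonempty initial segment of the vanishing
$\tau_l$. Set $\tau_{l_*}=\delta$, set the other coordinates in $A_0$ equal to
$\rho$, and set all remaining coordinates to zero.

Along this path $|\Delta T|\asymp\delta$. All coordinates seen by sources in $V$
differ by $O(\delta)$, and all sources outside $U\cup V$ agree exactly. At the
limiting pair $(x,y)$, precisely the sources in $U$ disagree. Hence
$\mathfrak a=(x,y,V)$ is an ambiguity of the second kind.

In both cases, $|\Delta G_j|\ge\kappa|\Delta T|$ for $j\in V$ throughout the
neighborhood. There,
\[
H_{\nn}\ge(1-\eta/2)H_{\nn}(x,y)+\kappa(\Delta T)^2\sum_{j\in V}n_j .
\]
By \eqref{eq:elem},
\[
(\Delta T)^2e^{-(1-\eta/2)H_{\nn}/8}\le C\Psi_{\mathfrak a}((1-\eta)\nn).
\]
Finitely many neighborhoods cover all the charts. Let $\mathcal A$ consist of
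their ambiguities, and apply Lemma~\ref{lem:risk} with $\eta/2$.\qed

\section{Families within an architecture}\label{app:chain}

\subsection{Proof of Theorem~\ref{thm:chain}(a)}

At an alias $(a,b)$, use the coordinates of Section~\ref{sec:local}. For odd
$q$, apply that section to each source in its own variables $S_j$. This gives a
vector $h_j$ with $|h_j|\asymp\varrho_j|z_{S_j}|^{q-1}$. Here $z_{S_j}$ collects
the coordinates belonging to $S_j$, and
\[
\varrho_j=\begin{cases}|z_{S_j}|,&a_{S_j}\ne b_{S_j},\\
|t_{S_j}|,&a_{S_j}=b_{S_j}.\end{cases}
\]
Consider the following condition, for every sector and every nonempty source
set $J$. For all unit $\ell\in\R^J$ and all small $z$ with $h_j(z)\ne0$ for
$j\in J$,
\begin{equation}
\sum_{j\in J}\frac{|\Delta G_j|}{|h_j|}
+\sum_i\Bigl|\sum_{j\in J}\ell_j\frac{z_i\partial_i\Delta G_j}{|h_j|}\Bigr|
\ge\kappa .
\label{eq:archB}
\end{equation}
By \eqref{eq:rem}, this is a condition on $q$-jets. By
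Lemma~\ref{lem:exc}(b), it fails in codimension at least one for fixed lower
jets. Failure for all odd $q\le q_*$ thus has codimension at least $2d+k+1$.
The proof of Lemma~\ref{lem:avoid} applies, with each source interpolated in
its own variables. For almost every perturbation, \eqref{eq:archB} therefore
holds at every alias for some odd $q\le q_*$.

Take a nearby pair $z$, and put $\delta=|\Delta F(z)|$ and
$J=\{j:h_j(z)\ne0\}$. Sources outside $J$ agree at every $e^sz$. If $\delta=0$,
the pair is already an alias. Otherwise there are two cases.
\begin{itemize}
\item Suppose $|h_j(z)|\ge\delta^{1/2}$ for every $j\in J$. Since
$|h_j(e^sz)|\asymp|h_j(z)|$ for $|s|\le1$, Lemma~\ref{lem:zero} applies to
$(\Delta G_j(e^sz)/|h_j(z)|)_{j\in J}$. For small $\delta$ it gives an alias
within $C\delta^{1/2}$.
\item Otherwise $\varrho_j\le C\delta^{1/(2q)}$ for some $j\in J$. Set the
coordinates defining $\varrho_j$ to zero. The pair stays in $\Theta^2$, and $J$
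becomes strictly smaller. Both the displacement and the new residual are at
most $C\delta^{1/(2q)}$.
\end{itemize}
After at most $D$ steps we reach an alias, at distance at most
$C\delta^\alpha$ from the starting pair. By compactness,
$|\Delta T|\le C|\Delta F|^\alpha$ on $\Theta^2$ for each identified Lipschitz
target. Apply \eqref{eq:holder}.\qed

\subsection{Proof of Theorem~\ref{thm:chain}(b)}

Take
\[
G_1=\theta_1^2,\qquad G_2=\theta_1\{(\theta_1^2-\tfrac14)^2+\lambda_1\},
\]
and, for $2\le i\le k$,
\[
G_{2i-1}=\theta_i-\theta_{i-1},\qquad
G_{2i}=\theta_{i-1}\{(\theta_i-\theta_{i-1})^2+\lambda_i\}+\psi_i(\theta_{i-1}).
\]
Here $\psi_2(s)=s^3-s/4$, and $\psi_i(s)=s^2/2$ for $i\ge3$. The first two
sources see $\theta_1$, and the $i$th two see $(\theta_{i-1},\theta_i)$. At
$\lambda=0$ the map is an immersion. Consider any nearby family with this
architecture, and write pairs as $u\pm t$.

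For $i\ge2$, source $G_{2i-1}$ is strictly increasing in $\theta_i$. An alias
with $t_1=0$ is therefore trivial, and we may assume $t_1>0$. As in
Appendix~\ref{app:sharp}, the equation $[G_1]=0$ determines $u_1$ from $t_1$.
For small $\lambda$, the equation $[G_2]=0$ then forces $t_1$ near $\frac12$.
The other odd-numbered sources determine $t_2,\dots,t_k$ successively.

The free variables are $z=(t_1-\frac12,u_2,\dots,u_k)$. The remaining equations
are $E_i=0$, where $E_i=\Delta G_{2i}/(2t_1)$ depends only on $z_1,\dots,z_i$
and $\lambda$. In the model family,
\begin{gather*}
E_1=(z_1+z_1^2)^2+\lambda_1,\qquad E_2=z_2^2+\lambda_2+z_1+z_1^2,\\
E_i=(z_i-z_{i-1})^2+\lambda_i+z_{i-1}\qquad(i\ge3).
\end{gather*}
The $2k$ equations $E_i=\partial_iE_i=0$ have a nondegenerate solution at
$(z,\lambda)=0$. The nearby family therefore has a solution
$(z^0,\lambda^0)$ close to zero. Fix this member, which is Fisher-regular.

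The function $E_1$ is strictly convex for small $z_1$. Each $E_i$ with $i\ge2$
is strictly convex in $z_i$ over its whole range. Solving the equations in
order shows that $z^0$ gives the only nontrivial fibre.

Put $\zeta=z-z^0$. For $2\le m\le k$, the Jacobian of $(E_2,\dots,E_m)$ in
$(z_1,\dots,z_{m-1})$ at $z^0$ is close to the identity, and the derivative in
$z_m$ is zero. Nearby solutions of $E_2=\dots=E_m=0$ thus satisfy
$\zeta_{m-1}=O(\zeta_m^2)$. For $m=k$ they form a smooth curve parametrized by
$\zeta_k=\delta$. When $k=1$, simply take $\zeta_1=\delta$. Along this curve,
\[
\zeta_1=O(\delta^{2^{k-1}}),\qquad|\Delta F|=O(|E_1|)=O(\delta^{2^k}).
\]
The pair has nonzero velocity at $\delta=0$. As in the proof of
Theorem~\ref{thm:sharp}(b), there is a smooth identified target with
$|\Delta T|\asymp\delta$. Lemma~\ref{lem:risk} with
$\delta\asymp(1+n)^{-2^{-k-1}}$ gives the stated bound.\qed

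\end{document}
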